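# How Far Can Description Logics Go Second-Order? A Trichotomy for Path Fragments of ALC with Concept Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An axiom with concept variables can be read as a schema, whose variables range over concepts, or as a second-order statement, whose variables range over all subsets of the domain. We classify all fragments of $\mathcal{ALC}$ with concept variables that are obtained by prescribing a set $P$ of role paths under which variables may occur. Ontologies are finite, and their variable-free parts are unrestricted.

Exactly one of three cases applies to each $P$. In the first, the two semantics coincide and entailment is decidable. In the second, they coincide and entailment is r.e.-complete. In the third, schema entailment is r.e.-complete, while second-order entailment is equivalent to validity in full second-order logic. The case depends only on how the paths overlap, and it can be computed for finite $P$. The decidable fragments contain axioms, such as connectivity constraints, that no first-order theory expresses.

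## 1 Introduction and Motivation

Most Description Logics (DLs) are fragments of First-Order Logic (FOL). In search of decidable languages beyond FOL, Hirschbrunn and Kazakov [10] proposed axioms with universally quantified *concept variables*. They compared a *schema semantics*, which is semi-decidable but depends on the concept language, with a *second-order semantics*, which has no such dependence. They found an extension of $\mathcal{EL}$ on which the two agree, and a tractable part of it. Both can still be translated into FOL. Their later work adds concepts with parameters [11, 12].

Over $\mathcal{ALC}$, concept variables do lead out of FOL. Consider the axiom

$$\mathsf{Molecule}\sqcap\exists\mathsf{bond}.\exists\mathsf{atom}.X\sqcap\exists\mathsf{bond}.\exists\mathsf{atom}.\neg X\ \sqsubseteq\ \exists\mathsf{bond}.(\exists\mathsf{atom}.X\sqcap\exists\mathsf{atom}.\neg X).\tag{1}$$

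Under the second-order semantics, it says that whenever the bonded atoms of a molecule are split into two nonempty parts, some bond joins the parts. In other words, molecules are connected. By compactness, no first-order theory says this.

Unrestricted use of such axioms is too expensive. Semi-decidability of the second-order extension of $\mathcal{ALC}$, raised as a question in [10], fails by Thomason's reduction of Second-Order Logic (SOL) to modal logic [20]. So we must ask *where* variables can be allowed.

We measure the position of a variable by its *path*, the sequence of roles under which it occurs. In (1), every occurrence has the path $\mathsf{bond}\ \mathsf{atom}$. Each set $P$ of paths defines a fragment, much as a set of quantifier prefixes defines a fragment of FOL. We determine, for every $P$, whether the semantics coincide, whether entailment is semi-decidable, and whether it is decidable (Theorem 1). The first two properties turn out to be equivalent. When they fail, the fragment is already as hard as SOL.

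The closest positive results come from modal logic. Lewis [15] proved completeness and decidability for finitely many axioms without nested modalities. Fine [8] did so for *uniform* axioms over serial frames, in which all variables occur at the same depth. Fine's theorem reaches beyond FOL, but it does not allow an ontology of variable-free axioms. Our classification shows that this matters: with such an ontology, even the single path $aa$ is as hard as SOL. Conditions on role words have been studied for role inclusions and grammar logics [3, 7, 13], and for dynamic logic with recursive programs [16]. These works concern axioms or constructors of a fixed form, whereas we allow every axiom with the given paths.

To prove that the semantics coincide (Section 3), we collapse a schema model by types of varying depth, as in Fine's normal forms, and let a string rewriting system choose the depth. The overlap analysis behind this system resembles Adjan's analysis of special monoids [2]. For decidability (Section 4), we describe infinite models by finite certificates. Using ideals of a well-quasi-order as certificates is an idea from verification [5]. We check our certificates with the Graham–Rothschild theorem [9], following a method that goes back to Ramsey [19] and was developed in [6, 14]. Sections 5 and 6 prove the lower bounds.

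## 2 The Two Semantics and the Paths of Variables

**Definition 1 (Syntax and Semantics [10]).** $\mathcal{ALCX}$ *concepts* are built from $\top$, concept names and concept variables using $\neg$, $\sqcap$ and $\exists r$. The constructors $\bot,\sqcup,\to,\leftrightarrow,\forall r$ are abbreviations. An *ontology* is a finite set of axioms $C\sqsubseteq D$. An expression without variables is *ground*.

A *valuation* $\eta$ for an interpretation $\mathcal I$ assigns subsets of $\Delta^{\mathcal I}$ to variables. We call $\mathcal I$ a *second-order model* of an ontology if all axioms hold under all valuations. We call it a *schema model* if they hold under all valuations by sets definable by ground concepts. For a ground axiom $\alpha$, we write $\mathcal K\models^2\alpha$ and $\mathcal K\models^*\alpha$ for entailment over second-order models and schema models, respectively.

Every second-order model is a schema model. Schema entailment is entailment from an enumerable first-order theory, so it is recursively enumerable (r.e.). Second-order entailment translates directly into validity in SOL.

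**Definition 2 (Path Fragment).** The *path* of an occurrence of a subconcept is the word of role names in the restrictions above it, outermost first. For a set $P$ of words, $\mathcal{ALCX}[P]$ consists of the ontologies in which every occurrence of a variable has its path in $P$.

The empty word $\varepsilon$ may belong to $P$. Difficulties arise when the end of one path is the beginning of another. The elements described by one use of a variable can then supply the structure for the next use. Such overlaps can be hidden, as the following example shows.

**Example 1.** In $P=\{b,e,fabc,aecd\}$, no nonempty proper prefix of a word is a suffix of a word. But an ontology may contain $\exists b.X\equiv\exists e.X$, which makes $b$ and $e$ equal. The suffix $abc$ and the prefix $aec$ then denote the same relation.

We therefore treat all words of $P$ as interchangeable.

**Definition 3 (Closure, Wild and Tame Sets).** Let $\#$ be a new symbol if $\varepsilon\notin P$, and let $\#=\varepsilon$ otherwise. The *closure* $\overline P$ is the least set containing $P\setminus\{\varepsilon\}$ such that

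$$\rho\in\overline P,\quad x\rho y\in\overline P,\quad x\neq\varepsilon\qquad\text{imply}\qquad x\#y\in\overline P.$$

- $P$ is *wild* if a nonempty proper prefix of a word in $\overline P$ is a suffix, not necessarily proper, of a word in $\overline P$. Otherwise $P$ is *tame*.
- $P$ has an *inner factor* if it contains words $w$ and $twv$ with $t,w,v\ne\varepsilon$.
- $P$ has a *long factor* if $\overline P$ contains words $\rho$ and $x\rho y$ with $x\neq\varepsilon$ and $|\rho|\ge2$.

Every word of $\overline P$ starts with a role name. The closure rule never lengthens a word, so all three properties are decidable for finite $P$.

**Theorem 1 (Trichotomy).** *For every set $P$ of role words, entailment of ground axioms from $\mathcal{ALCX}[P]$ ontologies behaves as follows.*

1. *If $P$ is tame and has no inner factor or has no long factor, the two semantics coincide and entailment is decidable.*
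2. *If $P$ is tame and has both an inner factor and a long factor, the two semantics coincide and entailment is r.e.-complete.*
3. *If $P$ is wild, schema entailment is r.e.-complete and second-order entailment is many-one equivalent to validity in SOL. In particular, the semantics differ.*

For infinite $P$, algorithms are only required to work on inputs from the fragment.

**Example 2.** All three cases occur.

| Case | Sets of paths |
|---|---|
| 1 | all words of length at most 1; $\{ab\}$; $\{\varepsilon,ab\}$; $\{a^nb\mid n\ge0\}$; $\{b,abc\}$ |
| 2 | $\{ab,cabd\}$; $\{b,abc,db,ddb\}$ |
| 3 | $\{aa\}$; $\{a,ab\}$; $\{ab,bc\}$; $\{\varepsilon,b,ab\}$; the set of Example 1 |

Axiom (1) belongs to a fragment in Case 1.

We make two simplifications. First, $\overline P$ is the directed union of the closures of the finite subsets of $P$ that contain $\varepsilon$ whenever $P$ does. Each ontology uses only such a subset, and each property in Definition 3 other than tameness is witnessed in one. So **we assume that $P$ is finite**.

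Second, we give fresh names to all ground subconcepts and define these names by axioms of role depth at most one. This is conservative under both semantics, since a defined name in a schema instance can be replaced by its definition. Non-entailment then amounts to *satisfiability of a pair* $(\Phi,A_0)$: the existence of a model of $\top\sqsubseteq\Phi$ in which the concept name $A_0$ is nonempty. The variables of $\Phi$ have paths in $P$, and:

> **(N)** If $\exists a.C$ occurs in $\Phi$ at a path $u\ne\varepsilon$, then $ua$ is a prefix of a word in $P$.

Let $\Sigma$ be the set of role names in $\Phi$ and $P$. A *type* is a set of concept names taken from $\Phi$ and $A_0$.

## 3 When the Semantics Agree

Let $P$ be tame. Consider the rewrite rules $\rho\to\#$ for $\rho\in\overline P$. The *weight* $\|\sigma\|$ of a word counts 2 for each role name and 1 for each symbol $\#$. Every rewrite step decreases the weight.

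**Lemma 1.** *Every word has a unique normal form. Write $\sigma\cdot u$ for the normal form of $\sigma u$. If $\sigma$ is irreducible, then:*

1. *$\sigma\cdot w=\sigma\cdot\#$ for all $w\in P$;*
2. *if $u$ is a nonempty proper prefix of a word in $P$, then $\sigma\cdot u=\sigma(\varepsilon\cdot u)$ and $\|\sigma\cdot u\|>\|\sigma\cdot\#\|$.*

*Proof.* By tameness, two distinct redex occurrences are either disjoint or nested as $x\rho y\in\overline P$ with $x\neq\varepsilon$. In the nested case, the two results are $\#$ and $x\#y$. The latter is in $\overline P$ and rewrites to $\#$. So the system is locally confluent and terminating, and normal forms are unique. Claim 1 follows.

For Claim 2, let $uv\in\overline P$ with $u,v\ne\varepsilon$. A redex in $\sigma u$ must end within $u$. It cannot contain the first letter of $u$, for then a nonempty prefix of $u$ would be its suffix. Hence the step replaces $u=x\rho y$ by $x\#y$ with $x\ne\varepsilon$. Since $x\#yv\in\overline P$, the argument can be repeated. Thus rewriting never touches $\sigma$ or the first letter of $u$, and $\|\sigma\cdot u\|\ge\|\sigma\|+2>\|\sigma\cdot\#\|$. ∎

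The elements in the middle of a path therefore have greater weight than those at its end. We let the weight determine how much information an element retains.

**Theorem 2.** *If $P$ is tame, then $\mathcal K\models^2\alpha$ iff $\mathcal K\models^*\alpha$, for every $\mathcal{ALCX}[P]$ ontology $\mathcal K$ and ground axiom $\alpha$.*

*Proof.* We turn a schema model $\mathcal I$ of $(\Phi,A_0)$ into a second-order model.

Let $y\sim_0z$ if $y$ and $z$ have the same type. Call a valuation *$n$-simple* if its values are unions of $\sim_n$-classes. Let $y\sim_{n+1}z$ if $y\sim_nz$ and the two elements agree on every subconcept of $\Phi$ under every $n$-simple valuation. By induction, each $\sim_n$ has finitely many classes, all definable by ground concepts. So $\Phi$ holds everywhere under $n$-simple valuations.

For each irreducible $\sigma$, let $f_\sigma$ send every element to a fixed representative of its $\sim_{\|\sigma\|}$-class. Define $\mathcal J$ as follows.

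- Its elements are the pairs $(\sigma,y)$ with $\sigma$ irreducible and $f_\sigma(y)=y$.
- The element $(\sigma,y)$ has the type of $y$.
- Its $a$-successors are the pairs $(\sigma\cdot a,f_{\sigma\cdot a}(z))$ with $(y,z)\in a^{\mathcal I}$.

Clearly $A_0^{\mathcal J}\ne\emptyset$. Fix an element $(\sigma,x)$ and an arbitrary valuation $\eta$ for $\mathcal J$. Put $\tau=\sigma\cdot\#$ and

$$\eta'(X)=\{y\mid(\tau,f_\tau(y))\in\eta(X)\}.$$

This valuation is $\|\tau\|$-simple. Let $C$ occur in $\Phi$ at a path $u$, and let $y\in\Delta^{\mathcal I}$, with $y=x$ if $u=\varepsilon$. We prove by induction on $C$ that

$$(\sigma\cdot u,f_{\sigma\cdot u}(y))\in C^{\mathcal J,\eta}\iff y\in C^{\mathcal I,\eta'}.\tag{2}$$

Concept names and Boolean constructors are immediate. If $C$ is a variable, then $u\in P$, so $\sigma\cdot u=\tau$ and (2) is the definition of $\eta'$.

Let $C=\exists a.D$ and $y'=f_{\sigma\cdot u}(y)$. By the induction hypothesis, the left side of (2) is equivalent to $y'\in C^{\mathcal I,\eta'}$. If $u=\varepsilon$, then $y'=y$. Otherwise (N) and Lemma 1 give $y'\sim_{\|\tau\|+1}y$, so $y'$ and $y$ agree on $C^{\mathcal I,\eta'}$.

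Taking $C=\Phi$ gives $(\sigma,x)\in\Phi^{\mathcal J,\eta}$. ∎

## 4 Decidability

Without inner factors, one level of types is enough for the preceding construction.

**Theorem 3.** *If $P$ is tame, has no inner factor, and does not contain $\varepsilon$, then entailment in $\mathcal{ALCX}[P]$ is in* 3ExpTime.

*Proof.* Replace the variables of $\Phi$ by unions of types in all possible ways. This gives a ground ontology of doubly exponential size. Since $\mathcal{ALC}$ reasoning is in ExpTime, it suffices to turn any model $\mathcal I$ of this ontology with $A_0^{\mathcal I}\ne\emptyset$ into a second-order model of $(\Phi,A_0)$.

Repeat the proof of Theorem 2, but let $f_\sigma$ choose $\sim_0$-representatives if $\sigma$ ends in $\#$, and be the identity otherwise. The word $\tau$ ends in $\#$, so $\eta'$ is $0$-simple. A nonempty proper prefix $u$ of a word in $P$ is irreducible, because a redex in it would contradict tameness or be an inner factor. Hence $\sigma\cdot u=\sigma u$ does not end in $\#$, and $y'=y$ in the existential step. ∎

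Suppose instead that $P$ is tame, has no inner factor, and contains $\varepsilon$. If $w,tw\in P$ with $t,w\ne\varepsilon$, then $t\in\overline P$, contrary to tameness. So $\overline P=P\setminus\{\varepsilon\}$, and there is no long factor.

It thus remains to treat **tame sets without a long factor**, and we fix one for the rest of this section. Finite models do not suffice here. For $P=\{b,abc\}$, the axioms (3) in Section 5 force unboundedly large sets of successors.

Let $B$ be the set of one-letter words in $P$, and call the words of $P$ of length at least two *long*. Let $d\geq1$ bound the lengths of all words in $P$.

**Definition 4 (Trees and Covers).** The nodes of a *tree* are labelled by types. If $\varepsilon\in P$, each node is also labelled by a subset of $B$, its *loops*. Each edge is labelled either by a role name outside $B$ or by a nonempty subset of $B$. Edges of the second kind are *$B$-edges*. We read a tree as an interpretation in which edges and loops belong to the roles in their labels.

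A *cover* from $s$ to $t$ preserves the root and all labels, and maps the children of each node onto the children of its image. We write $t\le s$ if such a cover exists, and $s|_j$ for $s$ cut at depth $j$.

A *starred tree* $T$ is a finite tree in which some non-root nodes carry a star. For $N\geq1$, the tree $T(N)$ is obtained by recursively replacing each starred subtree with $N$ copies. Let ${\downarrow}T=\{t\mid t\le T(N)\text{ for some }N\}$, and let ${\downarrow}\mathcal T=\bigcup_{T\in\mathcal T}{\downarrow}T$.

Covers are bounded morphisms, so they preserve all concepts when valuations are pulled back along them. We describe trees by *graded modal formulas*, built from atoms by Boolean connectives and the operators "at least $n$ children satisfy". The label of an edge counts as an atom at its lower end.

**Lemma 2.**

1. *Every downward closed set of finite trees of depth at most $d$ equals ${\downarrow}\mathcal T$ for a finite set $\mathcal T$ of starred trees.*
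2. *From $T$ one can compute a graded modal formula that defines ${\downarrow}T$ among finite trees.*

*Proof.* In this proof, a *child* of a tree is a subtree directly below its root, together with its edge label. For finite trees with equal root labels, $t\le s$ holds iff the children of $t$ can be assigned injectively to children of $s$ above them in $\le$, and every child of $s$ is above some child of $t$.

We use the following facts about better-quasi-orders (bqos), due to Nash-Williams [18]. Finite orders are bqos, and bqos are well-quasi-orders. Bqos are closed under finite products, finite sequences ordered by embedding, and downward closed sets ordered by inclusion. The first condition above follows from an embedding of sequences. The second is inclusion between the complements of the upward closures of the two sets of children. By induction, the finite trees of bounded depth form a bqo. In particular, their downward closed sets are well-quasi-ordered by inclusion.

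Each downward closed subset of a well-quasi-order is a finite union of *ideals*, that is, nonempty directed downward closed sets. We show by induction on the depth that each ideal $I$ has the form ${\downarrow}T$. Depth 0 is trivial.

Choose a cofinal chain $t_1\le t_2\le\cdots$ in $I$, with fixed covers. A *thread* $\theta$ chooses a child of each $t_n$, compatibly with these covers. Let $I_\theta$ be the ideal generated by the chosen children. A finite tree $t$ with the right root label belongs to $I$ iff:

- **(a)** its children can be assigned injectively to threads $\theta$ whose ideals $I_\theta$ contain them; and
- **(b)** every $I_\theta$ contains a child of $t$.

These conditions are necessary because every child of $t_n$ lies on a thread. Conversely, (a) gives the required injection into $t_n$ for all large $n$. If every $t_n$ had a child above no child of $t$, König's lemma would give a thread violating (b). So $t\le t_n$ for large $n$.

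Let $E$ be the set of trees belonging to $I_\theta$ for infinitely many $\theta$. Write it as an irredundant union of ideals $E_1,\dots,E_p$. Only finitely many threads have $I_\theta\not\subseteq E$. Otherwise their ideals would contain an infinite ascending sequence, whose first member would be included in $E$. Let $\Theta$ be a finite set containing these threads and one thread for each inclusion-minimal ideal among the $I_\theta$.

By induction, we can form a starred tree $T$ with an unstarred child for each $I_\theta$ with $\theta\in\Theta$, and a starred child for each $E_i$. Membership in ${\downarrow}T$ is described by (a) and (b) for the family consisting of these $I_\theta$ and infinitely many copies of each $E_i$.

For both families, (a) says that the children outside $E$ can be assigned injectively to $\Theta$. For both, (b) is equivalent to its restriction to $\Theta$, because each $E_i$ includes some $I_\theta$. Indeed, take a tree in $E_i$ outside the other $E_j$. It lies in some $I_\theta\subseteq E$. Being directed, this ideal is included in one $E_j$, which must be $E_i$. Hence $I={\downarrow}T$, proving Claim 1.

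For Claim 2, use induction on $T$. Condition (b) is a conjunction of existential statements. By Hall's theorem, (a) says that for every set $F$ of unstarred children of $T$, at most $|F|$ children of $t$ lie outside all ${\downarrow}T'$ with $T'$ a child of $T$ not in $F$. Both conditions are graded modal. ∎

A certificate must show that $\Phi$ can be satisfied at the root of each of its trees. It records which nodes are identified for this purpose.

**Definition 5 (Witness and Certificate).** The *ports* of a tree are the children of its root along $B$-edges and, if $\varepsilon\in P$, the root itself. A *witness* for a finite tree $t$ of depth at most $d$ consists of:

- a finite tree $s$ of depth at most $d+1$;
- a cover $\pi$ from $s|_d$ to $t$; and
- a map $\mathrm{val}$ sending each node of $s$ either to its type or to a port of $t$ of that type, with $\mathrm{val}=\pi$ on the ports of $s$.

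We require that the root of $s$ satisfies $\Phi$ under every valuation whose values are preimages under $\mathrm{val}$. The *branches* of the witness are the subtrees at the children of the root of $s$.

A *certificate* is a finite set $\mathcal T$ of starred trees of depth at most $d$, one of which has $A_0$ at its root, such that for all $T\in\mathcal T$ and $N\ge1$ the tree $T(N)$ has a witness with all branches in ${\downarrow}\mathcal T$.

To assemble witnesses into a model, we must know that their identifications do not interfere. The *shape* of a word or downward path is obtained by reading every letter of $B$, or every $B$-edge, as $\#$. A downward path is *long* if it has at most $d$ edges, has the shape of a long word, does not start with a $B$-edge, and, in case $\varepsilon\in P$, does not end with one. Its last node is an *endpoint*, and its first node is the *owner* of that endpoint. A *walk* may use both edges and loops.

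**Lemma 3.** *In every tree:*

1. *each endpoint has exactly one owner, which is at least two levels above it;*
2. *a walk from $x$ reading a long word ends at an endpoint owned by $x$;*
3. *a walk reading a nonempty proper prefix of a word in $P$ does not end at an endpoint.*

*Proof.* By tameness, no long word starts with a letter of $B$. If $\varepsilon\in P$, none ends with one either, since deleting that letter would put a proper prefix into $\overline P$. So the shapes of long words belong to $\overline P$ and have length at least two. Claim 2 follows.

If two downward paths end at the same node, the shape of one is a suffix of the shape of the other. For distinct long paths this would be a proper suffix, and hence a long factor. This proves Claim 1.

The walk in Claim 3 has a shape that is a nonempty proper prefix of a word in $\overline P$. By tameness, this shape is not a suffix of the shape of a long word. Nor does it have such a shape as a proper suffix, as this would be a long factor. ∎

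**Lemma 4.** *The pair $(\Phi,A_0)$ has a second-order model iff it has a certificate.*

*Proof.* ($\Rightarrow$) Let $\mathcal I$ be a model. Unravel it from an element $x$ into a tree $U(x)$, combining all $B$-roles between two elements into a single $B$-edge. If $\varepsilon\in P$, record $B$-roles from an element to itself as loops instead of unravelling them. Distinct ports of $U(x)$ then stand for distinct elements.

By Lemma 2, the finite trees covered by some $U(x)|_d$ form a set ${\downarrow}\mathcal T$. Every tree of bounded depth over finitely many labels covers a finite tree: merge isomorphic siblings, working upwards. So some root in $\mathcal T$ carries $A_0$.

Let $\pi$ be a cover from $U(x)|_d$ to $T(N)$. For a node $z$ of $U(x)|_{d+1}$, put $\mathrm{val}(z)=\pi(p)$ if $z$ stands for the same element as a port $p$. Otherwise let $\mathrm{val}(z)$ be the type of $z$. Since $\mathrm{val}(z)$ depends only on the element represented by $z$, its preimages come from subsets of $\Delta^{\mathcal I}$. So the root satisfies $\Phi$ under the required valuations.

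Now add the values of $\pi$ and $\mathrm{val}$ to the labels and merge isomorphic siblings. The result is a finite witness. Each branch is covered by some $U(y)|_d$ and so belongs to ${\downarrow}\mathcal T$.

($\Leftarrow$) Composing $\pi$ and $\mathrm{val}$ with a cover shows that every $t\in{\downarrow}\mathcal T$ has a witness with branches in ${\downarrow}\mathcal T$. We may assume that $\pi$ is bijective on ports. Indeed, no long word starts with a letter of $B$, so by (N) the concept $\Phi$ inspects only the type and value of a $B$-child of the root. Duplicate ports can therefore be deleted.

We build a tree $\mathcal J_0$ from the top down, assigning a tree $t_x\in{\downarrow}\mathcal T$ to each node $x$. Start with a tree whose root carries $A_0$. Given $t_x$, choose a witness $(s_x,\pi_x,\mathrm{val}_x)$ as above. Give $x$ the label and the children of the root of $s_x$, and assign to each child its branch.

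By induction on $j\le d$, the subtree of $\mathcal J_0$ at $x$, cut at depth $j$, covers $s_x|_j$ and hence $t_x|_j$. For $j=d$, let $\kappa_x$ be the resulting cover onto $s_x|_d$. It is the identity on the children of $x$.

Define $\mathrm{res}(z)$ by induction on the depth of $z$. If $z$ is not an endpoint, let $\mathrm{res}(z)=z$. If $z$ has the owner $x$, let

$$\mathrm{res}(z)=g_x(\mathrm{val}_x(\kappa_x(z))).$$

Here $g_x$ sends each type occurring in $\mathcal J_0$ to a fixed node of that type, sends the root port to $x$, and sends $\pi_x(p)$ to $\mathrm{res}(p)$ for each $B$-child $p$ of $x$. Its other values are irrelevant. By Lemma 3(1), $\mathrm{res}$ is well defined, and it preserves types. Obtain $\mathcal J$ by redirecting each tree edge into $z$ to $\mathrm{res}(z)$, keeping all nodes and loops.

Fix a node $x$ and a valuation $\eta$ for $\mathcal J$. Pull $\eta$ back along $g_x\circ\mathrm{val}_x$ to a valuation $\eta'$ for $s_x$. We compare walks from $x$ in $\mathcal J_0$ and in $\mathcal J$.

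- A walk reading a proper prefix of a word in $P$ is unchanged, by Lemma 3(3).
- Suppose a walk reading a word of $P$ ends at $z$ in $\mathcal J_0$. Then $z$ is a port at $x$ or an endpoint owned by $x$. In either case, the corresponding walk in $\mathcal J$ ends at $g_x(\mathrm{val}_x(\kappa_x(z)))$.
- Any other walk inspected by $\Phi$ has length one, by (N), and only the type of its last node matters.

Induction on subconcepts now shows that $\Phi$ holds at $x$ under $\eta$ iff it holds at the root of $s_x$ under $\eta'$. The latter is true by Definition 5. ∎

A certificate makes a claim about every $N$. The next lemma lets us check all these claims at once. Write $[N]=\{1,\dots,N\}$. Let $\Psi$ be a graded modal formula whose atoms are node labels and expressions $c_1\in Y_i$, $c_2\in Y_i$ and $Y_i=\emptyset$. An *$N$-solution* is a finite labelled tree, with maps $c_1,c_2$ from its nodes to $[N]$, whose root satisfies $\Psi$ for all choices of the sets $Y_i\subseteq[N]$.

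**Lemma 5.** *It is decidable whether $\Psi$ has an $N$-solution for every $N\geq1$.*

*Proof.* We first eliminate the tree. Translate the requirement into many-sorted FOL, with one sort for the Boolean algebra $2^{[N]}$ and one for each level up to the modal depth of $\Psi$. Represent $c_j(z)\in Y$ by a relation, with universal axioms saying that it defines an ultrafilter for each $z$. Ultrafilters of $2^{[N]}$ correspond to elements of $[N]$. Unique parents need not be required, because a finite layered structure can be unravelled.

Replace equality on the node sorts by an axiomatized congruence, and Skolemize. A modal subformula has only one free node variable. Hence each Skolem function takes a node and some sets to a node of the next level. As in other stratified fragments [1], there are only finitely many node terms, apart from the choice of their set arguments.

Instantiate the universal node variables by these terms, with fresh set variables as arguments. Regard each resulting atom about nodes as a new relation on its set arguments. By Herbrand's theorem, we obtain a universal sentence $\chi$ over Boolean algebras with extra relations such that $\Psi$ has an $N$-solution iff $2^{[N]}$ has an expansion satisfying $\chi$.

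Let $k$ bound the number of variables and the arities in $\chi$, and let $m=2^k$. A tuple of subsets of $[N]$ assigns a membership vector to each element of $[N]$. Its *pattern* lists the distinct vectors in order of first occurrence. A *rule* prescribes the truth value of each extra relation on each pattern. There are finitely many rules, and each defines an expansion of every $2^{[N]}$.

The pattern of a tuple determines the pattern of every tuple of Boolean terms in it. Under a rule, the truth of the matrix of $\chi$ thus depends only on the pattern of its variables. All these patterns occur in $2^{[m]}$. So a rule that satisfies $\chi$ for $N=m$ does so for every $N$.

It remains to show that such a rule exists if all $2^{[N]}$ have suitable expansions. The Graham–Rothschild theorem [9] has the following form. For given $m$ and a given number of colours, if $N$ is large enough, every colouring of the partitions of $[N]$ into at most $m$ blocks admits a partition into $m$ blocks whose coarsenings have colours depending only on their number of blocks.

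Take an expansion of $2^{[N]}$ satisfying $\chi$. A partition into $l$ blocks and a pattern of length $l$ determine a tuple of sets. Colour the partition by the truth values of all extra relations on these tuples. The number of colours is independent of $N$.

For large $N$, take a partition supplied by the theorem and number its blocks by their least elements. It generates a subalgebra isomorphic to $2^{[m]}$, with patterns preserved. On this subalgebra, the extra relations follow a rule. The subalgebra satisfies $\chi$ because $\chi$ is universal. It therefore suffices to test the finitely many rules on $2^{[m]}$. ∎

**Theorem 4.** *If $P$ is tame and has no long factor, entailment in $\mathcal{ALCX}[P]$ is decidable.*

*Proof.* Unsatisfiability is r.e. by Theorem 2. By Lemma 4, satisfiability is also r.e. once we can decide whether a given $\mathcal T$ is a certificate. For $T\in\mathcal T$, we describe the required witnesses for $T(N)$ as the $N$-solutions of a formula independent of $N$, and apply Lemma 5.

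To encode $\pi$, label each node of depth at most $d$ by a node of $T$, with the root labelled by the root. If that node of $T$ is starred, $c_1$ selects the copy. Preservation of labels and edges is a modal condition. Surjectivity on children requires a child labelled $p$ for each child $p$ of the current label. For starred $p$, it also requires such a child with $c_1\in Y$ whenever $Y\ne\emptyset$.

To encode $\mathrm{val}$, give every node a second label, either its type or a port of $T$ of that type. For a starred port, $c_2$ selects the copy. At ports, require equal labels and $c_1\in Y\leftrightarrow c_2\in Y$.

A set of values is described by one set $Y\subseteq[N]$ for each starred port and one bit for each other port or type. The condition on $\Phi$ is therefore a finite conjunction of modal formulas, required for all choices of the sets. Finally, the depth bound is modal, and the condition on branches is graded modal by Lemma 2(2). ∎

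## 5 Undecidability

Our reductions must work with whatever words $P$ provides, and these words may share letters. We first introduce two devices to handle this.

*Tags.* We use *tagged roles* $a_\lambda$ as if they were distinct role names, but erase the tags when computing paths. An interpretation is *$n$-separated* if it has a colouring with $n$ colours in which edges with the same source and different tags have targets of different colours. Tags are eliminated by replacing $\exists a_\lambda.C$ with

$$\bigsqcup_{i\le n}\bigl(\mathsf{Tag}_{\lambda,i}\sqcap\exists a.(\mathsf{Col}_i\sqcap C)\bigr).$$

Under either semantics, a model of the translated ontology defines a model of the tagged one by this formula. Conversely, an $n$-separated second-order model gives a model of the translation. Erase its tags, interpret $\mathsf{Col}_i$ as colour $i$, and let $\mathsf{Tag}_{\lambda,i}$ hold at sources of $\lambda$-edges into colour $i$. So we may use tags as long as our intended models are separated by a fixed number of colours.

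For a word $u$, we write $u_\lambda$ for its tagged version. Restrictions along a sequence of roles are nested restrictions, and the empty sequence denotes the identity. Paths added to an intended model always have fresh inner nodes, coloured by their tag.

*Congruent words.* Let $\approx$ be the least congruence on role words that identifies all words of $P$. We include the axioms

$$M\sqsubseteq\forall b_I.M,\qquad M\sqcap\exists w_I.X\sqsubseteq\exists w'_I.X$$

for all letters $b$ of $P$ and all $w,w'\in P$. Let $\langle u\rangle$ denote $u_I$ restricted to sources in $M$, so that $\exists\langle u\rangle.C$ means $M\sqcap\exists u_I.C$. If $u\approx u'$, induction on a derivation gives $\exists\langle u\rangle.X\equiv\exists\langle u'\rangle.X$ under both semantics.

A *cell* is a copy of the graph whose vertices are the $\approx$-classes, all in $M$, with a $b_I$-edge from $[z]$ to $[zb]$. It satisfies these axioms. Its *entry* is $[\varepsilon]$, and its *$u$-exit* is $[u]$.

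**Lemma 6.**

1. *If $P$ is wild, it contains words $tau_1$ and $au_2v$, where $a$ is a role name, $v\ne\varepsilon$, and $u_1\approx u_2$.*
2. *If $P$ has a long factor, it contains words $au_1$ and $tau_2v$, where $a$ is a role name, $t,u_1,u_2\ne\varepsilon$, and $u_1\approx u_2$. If $\varepsilon\in P$, we can moreover arrange that $u_i=z_icu_i'$ for a role name $c$, with $z_i\approx\varepsilon$ and $u_1'\approx u_2'$.*

*Proof.* Extend $\approx$ by making $\#$ congruent to the words of $P$. We claim that for each $c_1\cdots c_m\in\overline P$ there is a word $y_1\cdots y_m\in P$ with nonempty *blocks* $y_i\approx c_i$, such that the block of a role name consists of that role name followed by a word congruent to $\varepsilon$. In particular, every word of $\overline P$ is congruent to $\#$.

We use induction on the closure. When $x\rho y$ yields $x\#y$, the blocks for $\rho$ concatenate to a word congruent to $\#$. Use it as the block of $\#$ or, if $\#=\varepsilon$, append it to the last block of $x$. This proves the claim.

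Now apply it to the two words that witness wildness or a long factor. Their common part starts with a role name $a$. Let $au_1$ and $au_2$ be the two concatenations of blocks for this part. For a long factor with $\varepsilon\in P$, let $c$ be its second letter. ∎

An inner factor lets an ontology produce arbitrarily large sets. A long factor lets it pass a binary relation on such a set from one element to the next. Together they simulate counters.

**Theorem 5.** *If $P$ has an inner factor and a long factor, second-order entailment in $\mathcal{ALCX}[P]$ is r.e.-hard.*

*Proof.* Consider a deterministic two-counter machine with transitions $\theta=(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$. The last two require counter $j$ to be positive and zero, respectively. Halting from the initial state with empty counters is r.e.-complete [17]. We construct an ontology in which a concept name $G$ is satisfiable iff the run is infinite.

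*Large sets.* Take $w,t_0wv_0\in P$ with $t_0,w,v_0\ne\varepsilon$. Let $\mathsf T_0,\mathsf W,\mathsf V_0$ be these three words, each with its own tag. For $D\in\{\mathsf{Odd},\neg\mathsf{Odd}\}$, include

$$G\sqsubseteq\exists\mathsf W.\top\sqcap\exists\mathsf T_0.G,\qquad G\sqcap\exists\mathsf W.X\sqsubseteq\forall\mathsf T_0.\exists\mathsf W.(D\sqcap\exists\mathsf V_0.X\sqcap\forall\mathsf V_0.X).\tag{3}$$

Suppose an element of $G$ has at least $n$ $\mathsf W$-successors. Singleton valuations show that each of its $\mathsf T_0$-successors has at least $n$ inside $\mathsf{Odd}$ and at least $n$ outside.

*Registers.* Take the words from Lemma 6(2). Let $\mathsf T,\mathsf V,\mathsf a,\mathsf c$ be $t,v,a,c$ with further distinct tags. Put $\mathsf E_i=\langle u_i\rangle$ if $\varepsilon\notin P$, and $\mathsf E_i=\langle z_i\rangle\,\mathsf c\,\langle u'_i\rangle$ otherwise. In a second-order model, $\mathsf E_1$ and $\mathsf E_2$ denote the same relation $\mathsf E$.

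The *first components* of an element $k$ are its $\mathsf E$-successors that agree with it on $\mathsf{Odd}$. Its other $\mathsf E$-successors are its *second components*. We use concept names for two *supplies* $\mathsf{Sup}_0,\mathsf{Sup}_1$, four *pointers* $\mathsf{First},\mathsf{Last},\mathsf{Cnt}_1,\mathsf{Cnt}_2$, and a binary register $\mathsf{Succ}$.

The value of a supply or pointer $\ell$ at $h$ is the set of first components of the $\mathsf a$-successors of $h$ in $\ell$. The value of $\mathsf{Succ}$ consists of the pairs formed by a first and a second component of one $\mathsf a$-successor in $\mathsf{Succ}$.

The concept

$$\ell(X)=\exists\mathsf a.\Bigl(\ell\sqcap\bigsqcup_{D\in\{\mathsf{Odd},\neg\mathsf{Odd}\}}\bigl(D\sqcap\exists\mathsf E_1.(D\sqcap X)\bigr)\Bigr)$$

says that the value of $\ell$ meets $X$. An analogous concept $\mathsf{Succ}(X,Y)$ says that the value of $\mathsf{Succ}$ meets $X\times Y$. Their variables have the path $au_1$. Replacing $\mathsf E_1$ by $\mathsf E_2$, and $X,Y$ by $\exists\mathsf V.X,\exists\mathsf V.Y$, gives *primed* concepts, which describe the $\mathsf V$-images of the values. Under $\mathsf T$, their variables have the path $tau_2v$.

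*Transitions.* For each $\theta=(q,\mathit{op},q')$, introduce a name $H_\theta$. We impose the following conditions on each $h\in H_\theta$ and each $\mathsf T$-successor $h'$. Unprimed registers denote values at $h$, and primed ones denote $\mathsf V$-images of values at $h'$.

- **(C1)** The pointers at $h$ are singletons, and $h'\in H_{\theta'}$ for some $\theta'$ starting in $q'$. Every $\mathsf a\mathsf E$-successor of $h'$ has exactly one $\mathsf V$-successor.
- **(C2)** $\mathsf{Sup}_0'=\mathsf{Sup}_1$, $\mathsf{Sup}_1'=\mathsf{Sup}_0$, $\mathsf{First}'=\mathsf{First}$, $\mathsf{Last}'\subseteq\mathsf{Sup}_0$, and $\mathsf{Succ}'=\mathsf{Succ}\cup(\mathsf{Last}\times\mathsf{Last}')$.
- **(C3)** For each $j$, we have $\mathsf{Cnt}_j\times\mathsf{Cnt}_j'\subseteq\mathsf{Succ}'$ if $\mathit{op}=\mathrm{inc}_j$, we have $\mathsf{Cnt}_j'\times\mathsf{Cnt}_j\subseteq\mathsf{Succ}$ if $\mathit{op}=\mathrm{dec}_j$, and $\mathsf{Cnt}_j'=\mathsf{Cnt}_j$ otherwise. If $\mathit{op}=\mathrm{zero}_j$, then also $\mathsf{Cnt}_j=\mathsf{First}$.

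These conditions are expressible in the fragment. Singletons are expressed by $\ell(X)\leftrightarrow\neg\ell(\neg X)$, and unique successors by $\exists\mathsf V.X\leftrightarrow\forall\mathsf V.X$ under $\forall\mathsf T\mathsf a\mathsf E_2$. An inclusion holds iff every set $X$, or rectangle $X\times Y$, that meets its left side also meets its right side. This is a Boolean combination of primed and unprimed concepts. For each clause $F\sqcup F'$ of its conjunctive normal form, with $F'$ the primed part, use $H_\theta\sqsubseteq F\sqcup\forall\mathsf T.F'$.

We also require a successor for every choice from the supply:

$$H_\theta\sqcap\mathsf{Sup}_0(X)\sqsubseteq\exists\mathsf T.\mathsf{Last}'(X).\tag{4}$$

Finally, each element of $G$ must belong to some $H_\theta$ with $\theta$ starting in the initial state. Its four pointers must be equal and its $\mathsf{Succ}$ empty. Its supplies $\mathsf{Sup}_1$ and $\mathsf{Sup}_0$ must contain its $\mathsf W$-successors inside and outside $\mathsf{Odd}$, respectively. These requirements use only the paths $w$ and $au_1$.

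*From a model to a run.* Fix $n$. By (3), there is $h_0\in G$ whose supplies both have more than $n$ elements. We choose a $\mathsf T$-path $h_0,\dots,h_n$.

By (C1)–(C3), $\mathsf V$ maps the elements in the registers of $h_{i+1}$ functionally to elements in the registers of $h_i$. Composing these maps projects all registers to $h_0$. Taking images preserves unions, products and inclusions, so the projected registers still satisfy (C2) and (C3). In particular, the projected supplies always have more than $n$ elements.

Let $x_i$ be the projection of $\mathsf{Last}$ at $h_i$. By (4), we can choose $h_{i+1}$ so that $x_{i+1}\notin\{x_0,\dots,x_i\}$. At $h_i$, the projection of $\mathsf{Succ}$ is then the simple path $x_0,\dots,x_i$, and that of $\mathsf{First}$ is $\{x_0\}$. By (C3) and induction, the transitions form a legal run, and $\mathsf{Cnt}_j$ projects to $\{x_m\}$, where $m$ is the current value of counter $j$. Since $n$ was arbitrary, the run is infinite.

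*From a run to a model.* Let $\theta_0\theta_1\cdots$ be the infinite run. Put $D_n=\{0,1\}^{n+1}$, with $\mathsf{Odd}$ holding at the words that end in 1. Take copies $D_{n,i}$ for $i\ge0$. If $v=\varepsilon$, the copies for each $n$ are identical. Otherwise they are disjoint, with a $\mathsf V$-path from each element of $D_{n,i+1}$ to its twin in $D_{n,i}$. Add $\mathsf V_0$-paths from $D_{n+1,0}$ to $D_{n,0}$ that delete the last bit. Make each of these elements the $u_1$-exit of its own cell, or the $u_1'$-exit if $\varepsilon\in P$.

For every sequence $x_0,\dots,x_i$ in $D_n$ that starts with $1^{n+1}$ and alternates on $\mathsf{Odd}$, create an element of $H_{\theta_i}$. Give it $\mathsf T$-paths to its one-step extensions. Its registers take their values in $D_{n,i}$ as follows.

- $\mathsf{First}=\{x_0\}$, $\mathsf{Last}=\{x_i\}$, and $\mathsf{Succ}$ consists of the consecutive pairs.
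- $\mathsf{Cnt}_j=\{x_m\}$, where $m\le i$ is the value of counter $j$ after $i$ steps.
- $\mathsf{Sup}_1$ is the half of $D_{n,i}$ that agrees with $x_i$ on $\mathsf{Odd}$, and $\mathsf{Sup}_0$ is the other half.

Represent each register entry by a fresh $\mathsf a$-successor $k$ that carries the register's name and agrees with the entry's first component on $\mathsf{Odd}$. If $\varepsilon\notin P$, put $k$ in $M$ and give it a $b_I$-edge to the vertex $[b]$ in the cell of each component, for every letter $b$. The axioms for $M$ hold at $k$ because all words of $P$ are nonempty. If $\varepsilon\in P$, make $k$ the entry of its own cell, with $\mathsf c$-edges to the entries of the components' cells.

The element for the one-element sequence in $D_n$ belongs to $G$. It has $\mathsf W$-paths to all of $D_{n,0}$, and a $\mathsf T_0$-path to the corresponding element for $n+1$. All conditions now hold by construction.

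For separation, use one colour for $G$, one for the other elements of the $H_\theta$, and one for the nodes $k$ with their cells. Colour the cells of $D_{n,i}$ by the parity of $n$ and, if $v\ne\varepsilon$, the parity of $i$. ∎

Theorems 2 and 5 give Case 2 of Theorem 1.

## 6 When the Semantics Differ

We finally show that every wild fragment simulates the unrestricted language.

**Lemma 7.** *Let $P$ be wild. From any $\mathcal{ALCX}$ concept $\Phi$ and concept name $A_0$, one can compute an $\mathcal{ALCX}[P]$ ontology $\mathcal K$ and a ground concept $C_0$ such that:*

1. *under the second-order semantics, if $(\Phi,A_0)$ is satisfiable, then $C_0$ is satisfiable w.r.t. $\mathcal K$;*
2. *under each of the two semantics, the converse holds.*

*Proof.* We may assume that $\Phi$ uses one role $r$, and that a second-order model, if there is one, can be chosen with $r$ bipartite. To arrange this, replace each $\exists s.C$ by $\exists r.(E_s\sqcap\exists r.(O\sqcap C))$, require the result only on $O$, and require $A_0\sqsubseteq O$. Subdividing the edges of an original model gives a bipartite one. Conversely, restricting a new model to $O$ and reading off the roles gives an original model under either semantics.

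For each subconcept $C$ of $\Phi$, take a new variable $X_C$. Given concept contexts $F(\cdot)$ and $R(\cdot)$, let $\delta(F,R)$ be the conjunction, over the subconcepts of $\Phi$, of the applicable conditions

$$F(X_\top),\qquad F(X_A)\leftrightarrow F(A),\qquad F(X_{\neg C})\leftrightarrow\neg F(X_C),$$

$$F(X_{C\sqcap D})\leftrightarrow F(X_C)\sqcap F(X_D),\qquad F(X_{\exists r.C})\leftrightarrow R(X_C).$$

Here $A$ ranges over concept names. There is no condition for the original variables.

Take the words from Lemma 6(1). Let $\mathsf T$ be a tagged version of $t$. For $\lambda\in\{f,r\}$, let $\mathsf V_\lambda$ and $\mathsf a_\lambda$ be versions of $v$ and $a$, all with distinct tags. Put $\mathsf U_i^\lambda=\mathsf a_\lambda\langle u_i\rangle$ and $\mathsf U_i=\mathsf U_i^f$. Restrictions along $\mathsf U_1^\lambda$ and $\mathsf U_2^\lambda$ are equivalent. Let $C_0=G\sqcap\exists\mathsf U_1.A_0$.

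**Case $t\ne\varepsilon$.** We use $\mathsf V_r$ to represent $r$, and $\mathsf V_f$ as a substitute for the identity. Include the following axioms for both choices of $\lambda\neq\mu$ in $\{f,r\}$, and for $A_0$ and all concept names $A$ of $\Phi$:

$$G\sqcap\exists\mathsf U_2.\exists\mathsf V_\lambda.X\sqsubseteq\exists\mathsf T.(G\sqcap\exists\mathsf U_1.X),\tag{5}$$

$$G\sqsubseteq\forall\mathsf U_2.\bigl((\exists\mathsf V_f.X\leftrightarrow\forall\mathsf V_f.X)\sqcap(A\leftrightarrow\exists\mathsf V_f.A)\bigr),\tag{6}$$

$$G\sqcap\exists\mathsf U_2.(\exists\mathsf V_\lambda.X\sqcap\forall\mathsf V_\mu.Y)\sqsubseteq\exists\mathsf T.(L\sqcap\exists\mathsf U_1^\lambda.X\sqcap\forall\mathsf U_1^\mu.Y),\tag{7}$$

$$L\sqcap\exists\mathsf U_2^\lambda.\exists\mathsf V_\mu.X\sqsubseteq\exists\mathsf U_2^\mu.\exists\mathsf V_\lambda.X,\tag{8}$$

$$G\sqcap\forall\mathsf U_2.\delta(\exists\mathsf V_f,\exists\mathsf V_r)\sqsubseteq\forall\mathsf U_2.\exists\mathsf V_f.X_\Phi.\tag{9}$$

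Every variable has the path $tau_1$ or $au_2v$.

For Claim 1, take a bipartite model $\mathcal I$. For $x\in\Delta^{\mathcal I}$ and $i\in\mathbb Z_2$, create a cell whose $u_1$-exit $(x,i)$ has the type of $x$. Add a $\mathsf V_f$-path from $(x,i)$ to $(x,i+1)$, and $\mathsf V_r$-paths to all $(y,i+1)$ with $(x,y)\in r^{\mathcal I}$.

Add elements $g_i\in G$ with $\mathsf a_f$-edges to all entries on level $i$. Give $g_i$ a $\mathsf T$-path to $g_{i+1}$ and to a new element $l_{x,i}\in L$ for each $x$. Give $l_{x,i}$ an $\mathsf a_\lambda$-edge to the entry belonging to each $\mathsf V_\lambda$-successor of $(x,i)$.

Axioms (5)–(8) hold by construction. The premise of (9) says that on level $i+1$, the sets $X_C$ are the extensions of the concepts $C$ in $\mathcal I$ under some valuation. So $X_\Phi$ contains the whole level, as required. For separation, give $G$ and $L$ their own colours, and colour each cell by its level and its side of the bipartition.

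For Claim 2, take a model of $\mathcal K$ with $C_0$ nonempty. Let $\mathfrak A$ be its algebra of all subsets in the second-order case, and of definable subsets in the schema case. Let $S$ be the set of $\mathsf U_2$-successors of elements of $G$. Identify members of $\mathfrak A$ that agree on $S$.

By (5), if $Z\in\mathfrak A$ misses $S$, then so does $\exists\mathsf V_\lambda.Z$. Hence the quotient carries operators $\Diamond_f$ and $\Diamond_r$. By (6), $\Diamond_f$ is a Boolean endomorphism that fixes the relevant concept names.

The two operators commute. Otherwise, for some $\lambda\ne\mu$ and $Z\in\mathfrak A$, an element of $S$ satisfies $\exists\mathsf V_\lambda.\exists\mathsf V_\mu.Z\sqcap\forall\mathsf V_\mu.\forall\mathsf V_\lambda.\neg Z$. Applying (7) with $X=\exists\mathsf V_\mu.Z$ and $Y=\forall\mathsf V_\lambda.\neg Z$ gives an element that violates (8).

The fixed points of $\Diamond_f$ therefore form a Boolean algebra $\mathfrak B$ that is closed under $\Diamond_r$ and contains the concept names. For any valuation in $\mathfrak B$, let $X_C$ represent the value of $C$. Then $\delta$ holds throughout $S$, so (9) gives $\Phi=1$ in $\mathfrak B$. Also $A_0\ne0$, since $C_0$ is nonempty.

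In the schema case, take the ultrafilter frame of $\mathfrak B$, with all other names empty. By the Jónsson–Tarski representation [4], $\mathfrak B$ embeds into its powerset algebra, and every definable set lies in the image. It is thus a schema model of $(\Phi,A_0)$.

In the second-order case, the quotient is the powerset of $S$, and both operators preserve arbitrary unions. So $\mathfrak B$ is closed under arbitrary unions, and it is the powerset algebra of an interpretation on its atoms. This interpretation is a second-order model of $(\Phi,A_0)$.

**Case $t=\varepsilon$.** Now $au_1\in P$. Keep (5) for $\lambda=r$ and add

$$G\sqsubseteq\forall\mathsf a_f.(\exists\langle u_1\rangle.X\leftrightarrow\forall\langle u_1\rangle.X),\tag{10}$$

$$G\sqcap\forall\mathsf a_f.\delta(\exists\langle u_1\rangle,\exists\langle u_2\rangle\mathsf V_r)\sqsubseteq\forall\mathsf U_1.X_\Phi.\tag{11}$$

For Claim 1, use one level of cells, with $\mathsf V_r$-paths between their exits copying $r$. Add one element of $G$ with $\mathsf a_f$-edges to all entries. The axioms hold as before, and the bipartition gives separation.

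For Claim 2, let $\mathfrak B$ be the whole quotient of $\mathfrak A$, with the operator $\Diamond_r$. Given a valuation in $\mathfrak A$, let $X_C$ be the extension of $C$ with $r$ read as $\mathsf V_r$. At each $\mathsf a_f$-successor of an element of $G$, the context $\exists\langle u_1\rangle$ commutes with the Boolean operations by (10), and it agrees with $\exists\langle u_2\rangle$. So the premise of (11) holds, and $\Phi=1$ in $\mathfrak B$. We conclude as in the first case. ∎

**Theorem 6.** *If $P$ is wild, second-order entailment in $\mathcal{ALCX}[P]$ is many-one equivalent to validity in SOL, and schema entailment is r.e.-complete.*

*Proof.* By Thomason's theorem [20], validity in SOL many-one reduces to the following problem: given modal formulas $\varphi$ and $\psi$, does every Kripke frame validating $\varphi$ validate $\psi$? This is the entailment $\{\top\sqsubseteq\varphi\}\models^2\top\sqsubseteq\psi$, with the letters of $\varphi$ read as variables and those of $\psi$ as concept names. Lemma 7 transfers the lower bound to $\mathcal{ALCX}[P]$.

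For the schema semantics, apply Lemma 7 to the ontologies of Theorem 5 for the tame set $\{ab,cabd\}$. If the machine runs forever, $C_0$ has a second-order model and hence a schema model. Conversely, a schema model for $C_0$ gives a schema model of the original satisfiability problem. By Theorem 2, that problem has a second-order model, so the machine runs forever.

Both upper bounds were noted in Section 2. Since validity in SOL is not r.e., the semantics differ. ∎

This completes the proof of Theorem 1.

## 7 Conclusions and Outlook

We classified the fragments of $\mathcal{ALC}$ with concept variables that are defined by a set of variable paths. Tameness characterizes both agreement of the two semantics and semi-decidability of second-order entailment. A tame fragment is undecidable exactly when it has both an inner factor and a long factor.

The classification gives a simple modelling rule. Reserve a set of roles, and require every variable path to end in a reserved role and to contain no other occurrence of one. The resulting set of paths is tame and has no inner factor. By Theorem 3, such axioms, including the connectivity axiom (1), can be combined with any ground $\mathcal{ALC}$ ontology and decided by a classical reasoner after finite instantiation.

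Our results concern whole fragments. Particular axioms of a wild fragment can still be harmless, as the transitivity axiom $\exists r.\exists r.X\sqsubseteq\exists r.X$ is. Finer classifications could take polarity into account or give each variable its own set of paths. We also leave the exact complexity of the decidable cases open. In particular, Theorem 4 combines two semi-decision procedures and yields no complexity bound.
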